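\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{bm,amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\numberwithin{equation}{section}
\newtheorem{Defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{result}{Result}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vopt}{V_{\mathrm{opt}}}
\newcommand{\dv}{\operatorname{div}}

\title{\textbf{Fixed-Size Portfolio Selection under Arbitrary Residual Correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of exactly $K$ out of $P$ stocks in a Gaussian factor model whose residual variances are known and whose residual correlation matrix is unknown and unrestricted. The benchmark is the expected standardized alpha earned by the Bayes oracle for independent residuals. Suppose that the standardized alphas are independent centred normal variables with a fixed known variance, that $h$ is the correlation between an alpha and its estimate, and that $K\to\infty$ with $K\le P/2$. We show that the usual sort on the test statistics guarantees only the fraction $h$ of the benchmark as $P/K\to\infty$. We then construct a martingale selection rule which estimates no covariance and asymptotically guarantees the whole benchmark under every correlation matrix, provided that the effective number of days is much larger than $\log(P/K)$. In this regime independence is asymptotically least favourable. The order $\log(P/K)$ is sharp: for much shorter samples, the best guarantee among rules that are invariant to the factor loadings converges to $(2-h^2)^{-1/2}$. A second rule nearly matches the oracle for all nonnegative nondecreasing rewards and all centred sub-Gaussian priors, including the discrete-mixture prior. It requires the number of days, and $K$ divided by the prior's variance proxy (taken to be at least one), to exceed a large multiple of $\log^5P$.
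\end{abstract}

\section{Introduction}

A manager who screens a large market for mispriced stocks usually knows in advance how many she can hold. The weights of a large Markowitz portfolio \citep{Markowitz} are hard to estimate, and every position carries a fixed cost \citep{Lobo}. Das and Sen \citep{DasSen} treat the screening step as a multiple testing problem in the $k$-factor model. They derive a Bayes oracle in the sense of \citep{Bogdan}, which selects each stock whose statistic passes a threshold. For implementation they replace the threshold by a \emph{sort}, which holds the $K$ stocks with the largest statistics. Their residuals are independent across stocks, and then the two procedures are nearly the same for large $K$.

Actual residuals are correlated, and a month of returns on hundreds of stocks cannot determine their covariance matrix. The expected performance of a threshold rule depends only on marginal distributions, so correlation does not affect it. The number of stocks that it selects, however, can fluctuate enormously \citep{Efron}. This raises a basic question. Can a portfolio of \emph{exactly} $K$ stocks retain the performance of the oracle, whatever the correlation?

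We answer this question for tests of a positive alpha, with known residual variances. Let $N$ be the number of days less the number of factors. Take independent normal standardized alphas with a fixed known variance, and let $h\in(0,1)$ be the correlation between an alpha and its estimate. As $K\to\infty$ and $P/K\to\infty$, the fraction of the oracle's expected alpha that can be guaranteed over all correlation matrices has the following limits.
\begin{center}
\begin{tabular}{llc}
\hline
Rule & Sample length & Guaranteed fraction\\
\hline
Sort & any $N$ & $h$\\
Best rule & $N/\log(P/K)\to0$ & $(2-h^2)^{-1/2}$\\
Best rule & $N/\log(P/K)\to\infty$ & $1$\\
\hline
\end{tabular}
\end{center}
Here rules may be randomized and are required to be invariant to the factor loadings. The first line says that the sort can lose almost everything when alphas are weak. The last line is attained by an explicit rule that takes $O(NP)$ operations once the factors have been removed. Its data requirement depends on the market size only through $P/K$. We also obtain a counterpart of the last line for sub-Gaussian priors, under polylogarithmic conditions on $N$ and $K$.

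The optimality of the sort in permutation symmetric models is classical \citep{Eaton}. Recent work on selecting a prescribed number of units studies unknown priors \citep{GuKoenker,CoeyHung} and sharp testing risks \citep{ACR} for independent statistics. Methods that adjust for dependence typically use a known covariance matrix \citep{FanHanGu} or a latent factor structure \citep{GLX}. Ghosh and Chakrabarti \citep{GC} study asymptotic Bayes optimality under one-factor dependence. Han and Zhang \citep{HanZhang} compare empirical Bayes estimates from correlated data with the marginal oracle, without a size constraint. In signal detection, Hall and Jin \citep{HallJin} show that suitably structured correlation makes the problem easier than independence does. To our knowledge, no earlier result determines the minimax performance of fixed-size selection when the correlation is both unknown and unrestricted.

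Section \ref{sec:strategy} formulates the selection problem. Section \ref{sec:method} describes the two new rules, and Section \ref{sec:opt} proves their guarantees and the converse bounds. Section \ref{sec:disc} discusses the scope of the results. The Appendix contains a supporting result on hedging.

\section{Strategy}\label{sec:strategy}

The excess returns of stock $i$ over $n$ days follow the model
\begin{equation*}
\bm r_i=\bm X(\alpha_i,\beta_{i1},\dots,\beta_{ik})^T+\bm\epsilon_i,\qquad i=1,\dots,P.
\end{equation*}
The fixed design matrix $\bm X$ has rank $k+1$, and its first column is $\one_n$. The daily residual vectors are independent and centred normal, with known variances $\sigma_i^2$ and an unknown correlation matrix $R$, which may be singular.

We first remove the loadings. Put $N=n-k$ and $\omega^2=1/[(\bm X^T\bm X)^{-1}]_{11}$. Choose an $n\times N$ matrix $\bm H$ with orthonormal columns, orthogonal to the $k$ factors, such that $\bm H^T\one_n=\omega N^{-1/2}\one_N$. Let $y^t_i=(\bm H^T\bm r_i)_t/\sigma_i$, and let $\theta_i=\omega\alpha_i/\sigma_i$ be the \emph{standardized alpha}. Then
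\begin{equation}\label{eq:model}
y^t=\theta/\sqrt N+z^t,\qquad z^1,\dots,z^N\ \text{independent}\ \mathcal N_P(0,R).
\end{equation}
The usual test statistics for the alphas are $Z=N^{-1/2}\sum_ty^t=\theta+z$, where $z\sim\mathcal N_P(0,R)$. The $\theta_i$ are independent draws from a prior $G$ and are independent of the noise.

A \emph{rule} is a possibly randomized function of $y^1,\dots,y^N$ whose value is a set $B$ of exactly $K$ stocks. These are the selection procedures that are invariant to the loadings. The sort is the rule that takes the $K$ largest $Z_i$. Throughout, $K\le P/2$ and
\[
\kappa=K/P,\qquad L=\log(P/K).
\]
The letter $C$ denotes a universal constant that may change from line to line.

\begin{remark}\label{rem:round}
To specify a rule it is enough to give inclusion probabilities $w\in[0,1]^P$ with $\sum_iw_i=K$. Place half-open intervals of lengths $w_i$ end to end, and select those that meet a uniformly shifted copy of the integers \citep{Madow}. This selects exactly $K$ stocks, and it selects stock $i$ with probability $w_i$.
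\end{remark}

Let $I(u)=\phi(\Phi^{-1}(u))$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. This function is concave and symmetric about $1/2$, with $I'=-\Phi^{-1}$ and $II''=-1$. On $(0,1/2]$ it is within constant factors of $u\sqrt{2\log(1/u)}$, and the ratio tends to one as $u\to0$. In particular,
\begin{equation}\label{eq:Ismall}
I(\delta^2\kappa)\le C\delta I(\kappa),\qquad 0<\delta\le1.
\end{equation}
For standard normal variables $\zeta_i$ with any dependence, any events $E_i$ and any $u\in(0,1/2]$,
\begin{equation}\label{eq:level}
\sum_{i=1}^P\Pr(E_i)\le Pu\quad\Longrightarrow\quad\sum_{i=1}^P\E[\zeta_i\one_{E_i}]\le PI(u).
\end{equation}
To see this, sum the inequality $\zeta_i\one_{E_i}\le(\zeta_i-c)_++c\one_{E_i}$ with $c=\Phi^{-1}(1-u)$.

Except in Theorem \ref{thm:general}, the prior is $G=\mathcal N(0,\tau^2)$ with known $\tau>0$. Write
\[
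h=\frac{\tau}{\sqrt{1+\tau^2}},\qquad g=\frac\theta\tau,\qquad \xi=\frac{Z}{\sqrt{1+\tau^2}}=hg+\sqrt{1-h^2}\,z .
\]
The value of a rule is $V(B,R)=\E\sum_{i\in B}\theta_i$. It is proportional to the expected alpha from holding $1/\sigma_i$ units of each selected stock.

When the residuals are independent, the posterior mean of $\theta_i$ is $\tau h\xi_i$. By \eqref{eq:level}, every selection with expected size at most $K$ then has value at most
\begin{equation}\label{eq:vopt}
\Vopt=\tau hP\,I(\kappa).
\end{equation}
The \emph{Bayes oracle} $\{i:\xi_i>\Phi^{-1}(1-\kappa)\}$ has this value under every $R$, but its size is random. If $L\to\infty$, then $\Vopt\sim\tau hK\sqrt{2L}$.

\begin{Defn}
The guaranteed efficiency of a rule $B$ is $\inf_RV(B,R)/\Vopt$, where $R$ ranges over all correlation matrices. The minimax efficiency $e(P,K,N)$ is the supremum of this quantity over all rules.
\end{Defn}

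Taking $R$ to be the identity shows that $e(P,K,N)\le1$.

\section{Methodology}\label{sec:method}

\subsection{Martingale selection for the normal prior}\label{sec:mart}

The first rule moves the inclusion probabilities a little each day while keeping their sum at $K$. Fix $\delta\in(0,1/2]$. Put $u_0=\delta^2\kappa$, $T=\lceil(1-\delta)N\rceil$ and
\[
J(w)=I\big(u_0+(1-2u_0)w\big)-I(u_0),\qquad 0\le w\le1 .
\]
\begin{enumerate}
\item Generate independent standard normal vectors $\chi^1,\dots,\chi^N$ in $\mathbb R^P$, with average $\bar\chi$. Set
\[
\xi^t=\frac{y^t+\tau(\chi^t-\bar\chi)}{\sqrt{1+\tau^2}},
\]
and let $x^t_i$ be $\xi^t_i$ clipped to $[-\delta^{-1/2},\delta^{-1/2}]$.
\item Start from $w^0_i=\kappa$. For $t=1,\dots,T$, put $a_i=J(w^{t-1}_i)$ and
\begin{equation}\label{eq:update}
w^t_i=w^{t-1}_i+\eta_ta_i(x^t_i-\bar x^t),\qquad
\bar x^t=\frac{\sum_ja_jx^t_j}{\sum_ja_j},\qquad \eta_t=\sqrt{\frac{1-\delta}{N-t+1}} .
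\end{equation}
\item Draw $B$ from $w^T$ as in Remark \ref{rem:round}.
\end{enumerate}

Centred linear updates of this kind occur in stochastic localization \citep{Eldan} and in incentive-compatible online learning \citep{Freeman}. The use of $II''=-1$ along a martingale comes from proofs of the Gaussian isoperimetric inequality \citep{Bobkov,BartheMaurey}. The two ideas fit together here because centring with the weights $a_i$ enforces the size constraint and can only reduce the second-order loss in $\sum_iJ(w_i)$, whatever the dependence.

\subsection{Hedged ranking for discrete-mixture and other priors}\label{sec:hedge}

The second rule removes most of the large correlations before sorting. It uses the prior only through a number $s\ge1$ such that
\begin{equation}\label{eq:subg}
\int e^{u\theta}\,dG(\theta)\le e^{s^2u^2/2}\qquad\text{for all }u\in\mathbb R .
\end{equation}
The discrete mixture that equals zero with probability $1-p$ and is $\mathcal N(0,\tau^2)$ otherwise satisfies \eqref{eq:subg} with $s=\max(1,\tau)$, for every $p$.

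An orthogonal transformation of the days turns \eqref{eq:model} into $Z$ together with $N-1$ independent $\mathcal N_P(0,R)$ vectors, which are independent of $(\theta,Z)$. For $\delta\in(0,1/2]$ put
\[
\varepsilon=\frac{c_0\delta^3}{\log P},\qquad M=\frac{s^2\log P}{\varepsilon^2},\qquad m=\Big\lceil\frac{16M}{\varepsilon^2}\Big\rceil .
\]
Split the $N-1$ vectors into batches of size $\lceil C_0\varepsilon^{-2}\log P\rceil$. Here $c_0$ is a small universal constant and $C_0$ is a large one.

Each stock has a hedge $\gamma_i\in\mathbb R^P$, initially zero. With $\bm e_i$ the coordinate vectors and $d\in\mathbb R^P$, define
\[
\Gamma_{ij}=(\bm e_i-\gamma_i)^TR(\bm e_j-\gamma_j),\qquad
u_i=\big(R^{1/2}(\bm e_i-\gamma_i),-\sqrt M\gamma_i\big),\qquad
\tilde d=\big(R^{1/2}d,\sqrt Md\big).
\]
Inner products of these vectors are affine in $R$. We estimate them by replacing $R$ with the second moment matrix of the current batch. Repeat the following round.
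\begin{enumerate}
\item Compute the estimates $\hat\Gamma_{ij}$ from a fresh batch. Call $i\ne j$ \emph{neighbours} if $|\hat\Gamma_{ij}|\ge\varepsilon$. While some stock has $m$ neighbours not yet grouped in this round, form a group from $m$ of them and call that stock its centre. Call the ungrouped stocks \emph{free}. Stop if at least $(1-\delta)P$ stocks are free.
\item For each group $S$, with centre $i$, put $d=m^{-1}\sum_{j\in S}\operatorname{sign}(\hat\Gamma_{ij})(\bm e_j-\gamma_j)$. From one more fresh batch, compute estimates $\hat a_j$ of $\langle u_j,\tilde d\rangle$ and $\hat v$ of $|\tilde d|^2$. For each $j\in S$ with $|\hat a_j|/\sqrt{\hat v}\ge\varepsilon/4$, replace $\gamma_j$ by $\gamma_j+(\hat a_j/\hat v)d$.
\end{enumerate}
On stopping, select the $K$ free stocks with the largest values of
\[
\tilde Z_i=(\bm e_i-\gamma_i)^TZ+\sqrt{(1-\hat\Gamma_{ii})_+}\;\chi_i ,
\]
where the $\chi_i$ are fresh independent standard normal variables. If the batches run out or a step is undefined, select any $K$ stocks.

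\section{Asymptotic Optimality}\label{sec:opt}

We begin with a finite sample bound for martingale selection.

\begin{thm}\label{thm:mart}
Let $G=\mathcal N(0,\tau^2)$, $K\le P/2$, $0<\delta\le1/2$ and
\begin{equation}\label{eq:days}
N\ge8\delta^{-4}\log\frac{P}{\delta^2K}.
\end{equation}
Then martingale selection is well defined, and for every correlation matrix $R$,
\[
V(B,R)\ge(1-C\delta)\Vopt-\tau h .
\]
The same bound holds for any noise sequence in \eqref{eq:model}, independent of $\theta$, in which each $z^t_i$ is symmetric about zero with variance at most one, conditionally on $z^1,\dots,z^{t-1}$.
\end{thm}

\begin{proof}
We prove the more general statement. Put $g^t=\theta/(\tau\sqrt N)+\chi^t-\bar\chi$. Computing covariances shows that $g^1,\dots,g^N$ are independent standard normal vectors. They are independent of the noise, and
\[
\theta=\frac{\tau}{\sqrt N}\sum_{t=1}^Ng^t,\qquad \xi^t=hg^t+\sqrt{1-h^2}\,z^t .
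\]
Let $\E_{t}$ denote expectation given $g^r,z^r$ for all $r<t$. Symmetry, Gaussian integration by parts and Chebyshev's inequality give
\begin{equation}\label{eq:moments}
\E_tx^t_i=0,\qquad \E_t(x^t_i)^2\le1,\qquad \E_t[g^t_ix^t_i]\ge h(1-\delta),\qquad \E_t[g^t_ix^t_j]=0\quad(j\ne i).
\end{equation}

\emph{The weights remain feasible.} The function $J$ is concave and vanishes at $0$ and $1$. On $(0,1)$ it satisfies
\[
0<J\le\tfrac12,\qquad J''\ge-\frac1J,\qquad J(w)\le\sqrt{2\log(1/u_0)}\,\min(w,1-w).
\]
The last bound follows from $J'(0)\le\Phi^{-1}(1-u_0)$ and symmetry. Let $\Delta_i=w^t_i-w^{t-1}_i$. For $t\le T$ we have $\eta_t^2\le1/(\delta N)$ and $|x^t_i-\bar x^t|\le2\delta^{-1/2}$. Hence \eqref{eq:days} implies
\begin{equation}\label{eq:step}
|\Delta_i|\le\delta\min(w^{t-1}_i,1-w^{t-1}_i).
\end{equation}
Also $\sum_i\Delta_i=0$. Thus $w^t\in(0,1)^P$ has sum $K$, and it is a martingale by \eqref{eq:moments}.

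\emph{The potential decreases slowly.} Let $A_t=\sum_iJ(w^t_i)$. By \eqref{eq:step} and concavity, $J\ge(1-\delta)a_i$ between $w^{t-1}_i$ and $w^t_i$. Taylor's formula therefore gives
\[
J(w^t_i)\ge a_i+J'(w^{t-1}_i)\Delta_i-\frac{\Delta_i^2}{2(1-\delta)a_i}.
\]
A weighted mean minimizes the weighted sum of squared deviations, so
\[
\sum_i\frac{\Delta_i^2}{a_i}=\eta_t^2\sum_ia_i(x^t_i-\bar x^t)^2\le\eta_t^2\sum_ia_i(x^t_i)^2 .
\]
No product of two different stocks' returns appears on the right. By \eqref{eq:moments},
\[
\E_tA_t\ge\Big(1-\frac1{2(N-t+1)}\Big)A_{t-1}\ge\sqrt{\frac{N-t}{N-t+1}}\,A_{t-1}.
\]
It follows that $\E A_{t-1}\ge A_0\sqrt{(N-t+1)/N}$.

\emph{The potential measures the daily gain.} By \eqref{eq:update} and \eqref{eq:moments},
\[
\E_t\langle g^t,w^t-w^{t-1}\rangle\ge\eta_th(1-\delta)\sum_ia_i\Big(1-\frac{a_i}{A_{t-1}}\Big)\ge\eta_th(1-\delta)\big(A_{t-1}-\tfrac12\big).
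\]
The martingale property gives $\E\langle g^t,w^T\rangle=\E\langle g^t,w^t-w^{t-1}\rangle$ for $t\le T$. For $t>T$ we have $\E\langle g^t,w^T\rangle=0$. Consequently
\begin{align*}
\E\langle\theta,w^T\rangle&\ge\tau h(1-\delta)^{3/2}\sum_{t=1}^T\Big(\frac{A_0}{N}-\frac{1}{2\sqrt{N(N-t+1)}}\Big)\\
&\ge\tau h(1-\delta)^{3/2}\big((1-\delta)A_0-1\big).
\end{align*}
Finally, $A_0=PJ(\kappa)\ge P\{I(\kappa)-I(\delta^2\kappa)\}\ge(1-C\delta)PI(\kappa)$ by \eqref{eq:Ismall}.
\end{proof}

\begin{remark}
The second part of the theorem allows heavy tails and correlations that change with the past. The term $\tau h$ is at most $2\Vopt/K$, because $I(\kappa)\ge2\kappa I(1/2)$.
\end{remark}

For the exact limits we use the following framework.

\medskip
\noindent\textbf{Assumption} (A): $G=\mathcal N(0,\tau^2)$ with $\tau$ fixed, $K\to\infty$ and $K\le P/2$.
\medskip

All error terms below are uniform in $R$. We need a smooth version of the sort. Put $\lambda=\sqrt{KL}$ and $\ell(u)=1/(1+e^{-u})$. For $x\in\mathbb R^P$, define
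\begin{equation}\label{eq:soft}
\nu(c)=\sum_i\ell(\lambda(x_i-c)),\qquad \nu(q)=K,\qquad w_i(x)=\ell(\lambda(x_i-q)),
\end{equation}
where the middle equation determines $q=q(x)$. Let $\mathcal H$ be the binary entropy. Then $w(x)$ maximizes $\langle w,x\rangle+\lambda^{-1}\sum_i\mathcal H(w_i)$ over inclusion probabilities with sum $K$. The maximum is
\[
F_\lambda(x)=Kq+\lambda^{-1}\sum_i\log\big(1+e^{\lambda(x_i-q)}\big)\ge Kq,
\]
and $\nabla F_\lambda=w$. Let $F(x)$ be the sum of the $K$ largest coordinates of $x$. Since $0\le\sum_i\mathcal H(w_i)\le K(L+1)$, Assumption (A) gives, uniformly in $x$,
\begin{equation}\label{eq:approx}
F_\lambda(x)=F(x)+o(K\sqrt L)=\langle w(x),x\rangle+o(K\sqrt L).
\end{equation}

\begin{lem}\label{lem:stein}
Under Assumption (A), uniformly over centred Gaussian vectors $x$ whose coordinates have variance at most one,
\[
\E\dv w(x)\ge\E F_\lambda(x)-o(K\sqrt L).
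\]
\end{lem}

\begin{proof}
Put $a_i=\lambda w_i(1-w_i)$ and $A=\sum_ia_i$. Then $\nabla q=a/A$, and the Jacobian of $w$ is $\operatorname{diag}(a)-aa^T/A$. Thus $\dv w\ge A-\lambda$. If $x$ has covariance $\Sigma$, Gaussian integration by parts gives
\[
\E\langle w,x\rangle=\E\Big[\sum_ia_i\Sigma_{ii}-a^T\Sigma a/A\Big]\le\E A .
\]
The claim follows from \eqref{eq:approx} and $\lambda=o(K\sqrt L)$.
\end{proof}

\begin{thm}\label{thm:sort}
Under Assumption (A), if $P/K\to\infty$, the guaranteed efficiency of the sort converges to $h$, whatever the sample length.
\end{thm}

\begin{proof}
\emph{Lower bound.} For $0<u\le h$ let $x_u=ug+\sqrt{1-h^2}\,z$. Jensen's inequality gives $\E F(x_u)\ge u\E F(g)$. Taking the maximum in each of $K$ disjoint blocks of size $\lfloor P/K\rfloor$ gives $\E F(g)\ge(1-o(1))K\sqrt{2L}$. By integration by parts and Lemma \ref{lem:stein},
\[
\frac{d}{du}\E F_\lambda(x_u)=u\,\E\dv w(x_u)\ge u^2K\sqrt{2L}-o(K\sqrt L).
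\]
Fix $\varepsilon\in(0,h)$ and let $B$ be the sort. Since $F(\xi-\varepsilon g)\ge F(\xi)-\varepsilon\sum_{i\in B}g_i$, we obtain from \eqref{eq:approx} that
\[
\E\sum_{i\in B}g_i\ge\frac{\E F(x_h)-\E F(x_{h-\varepsilon})}{\varepsilon}\ge(h-\varepsilon)^2K\sqrt{2L}-o(K\sqrt L).
\]
Multiply by $\tau$, divide by $\Vopt$ and let $\varepsilon\downarrow0$.

\emph{Upper bound.} Fix $\varepsilon\in(0,1-h)$. Give $P'=\lceil Ke^{(h+\varepsilon)^2L}\rceil$ stocks independent residuals. Give all the others one common residual, independent of those, so that $z_i=W\sim\mathcal N(0,1)$ on the second group. Let $c=(h+\varepsilon/2)\sqrt{2L}$. Then $P'(1-\Phi(c))/K\to\infty$. With probability $1-o(1)$, at least $K$ stocks of the first group have $\xi_i>c$ and also $W\le L^{1/4}$.

On this event a selected stock of the second group has $g_i>(c-L^{1/4})/h$. The expected number of such stocks is $o(K)$. Hence the expected number selected from the second group is $o(K)$ in all. By \eqref{eq:level} and \eqref{eq:Ismall}, these stocks contribute $o(K\sqrt L)$ to the value.

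In the first group $\E[\theta_i\mid\xi]=\tau h\xi_i$. By \eqref{eq:level}, this group contributes at most $\tau hP'I(K/P')\sim(h+\varepsilon)\Vopt$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
In this example a small group of stocks fills the sorted portfolio, because only its residuals are dispersed in the cross-section. Martingale selection prevents this: since $\E w^T_i=\kappa$, every stock is held with probability exactly $K/P$ under every $R$.
\end{remark}

We now determine the minimax efficiency on both sides of the scale $\log(P/K)$.

\begin{thm}\label{thm:minimax}
Suppose Assumption (A) holds.
\begin{enumerate}
\item[(a)] If $N/L\to\infty$, then $e(P,K,N)\to1$, and martingale selection attains this limit.
\item[(b)] If $N/L\to0$, then $e(P,K,N)\to(2-h^2)^{-1/2}$, and a rule based on $Z$ alone attains this limit.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), apply Theorem \ref{thm:mart} with $\delta\to0$ sufficiently slowly. In (b) we have $L\to\infty$. Define $b>0$ by
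\[
b^2(2-h^2)=2L .
\]
We must show that the best guaranteed value is $(1+o(1))\tau hKb$.

\emph{A rule that attains the bound.} For inclusion probabilities $w$ that are Lipschitz in $\xi$, integration by parts shows that the value is $\tau h\,\E\dv w(\xi)$. We mix two such rules. Use \eqref{eq:soft} with $x=\xi$, and set
\[
x_0=h^2b,\qquad D_0=b-x_0,\qquad D=\max(q-x_0,1),\qquad Y=\log\frac{\nu(q-D)}{K}\ge0 .
\]

By Markov's inequality, with probability $1-o(1)$ at least half of the $z_i$ exceed $-L^{1/4}$. Given such a $z$, the number of $i$ with $\xi_i\ge x_0$ dominates a binomial variable whose mean is at least
\[
\frac P2\Big\{1-\Phi\Big(\frac{x_0+L^{1/4}}h\Big)\Big\}=K\exp\{L-h^2b^2/2-o(L)\}=K\exp\{bD_0-o(L)\}.
\]
Each such $i$ contributes at least $1/2$ to $\nu(x_0)$. Since $q-D\le x_0$, we conclude that with probability $1-o(1)$,
\begin{equation}\label{eq:Y}
q\ge x_0\qquad\text{and}\qquad Y\ge(1-o(1))bD_0 .
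\end{equation}
The gradient of $q$ is a probability vector, so the Gaussian Poincar\'e inequality gives $\operatorname{Var}q\le1$. Eventually the median of $q$ is at least $x_0$, and then $\E(x_0-q)_+\le1$. Hence $\E D\le\E q-x_0+2$.

The first rule is $w^{(1)}=w(\xi)$. By Lemma \ref{lem:stein} and $F_\lambda\ge Kq$,
\begin{equation}\label{eq:rule1}
K^{-1}\E\dv w^{(1)}\ge x_0+\E D-o(\sqrt L).
\end{equation}

The second rule draws $U$ uniformly from $[0,1]$, puts $c=q-UD$, and uses
\[
w^{(2)}_i=K\ell(\lambda(\xi_i-c))/\nu(c).
\]
These are valid inclusion probabilities because $\nu(c)\ge K$. With $c$ held fixed, the divergence is at least $(K-1)(-\log\nu)'(c)$. The dependence of $c$ on $\xi$ changes it by at most $\lambda$, since $|\partial w^{(2)}_i/\partial c|\le\lambda$ and $\sum_i|\partial c/\partial\xi_i|\le1$. Averaging over $U$ gives
\[
\E\dv w^{(2)}\ge(K-1)\E[Y/D]-\lambda .
\]
By the Cauchy--Schwarz inequality, $\E[Y/D]\ge(\E\sqrt Y)^2/\E D$. Using \eqref{eq:Y}, and then the inequality between arithmetic and geometric means, we get
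\begin{equation}\label{eq:rule2}
K^{-1}\E\dv w^{(2)}\ge\frac{(1-o(1))bD_0}{\E D}-o(\sqrt L)\ge2b-\frac{b\,\E D}{D_0}-o(\sqrt L).
\end{equation}

Use the first rule with probability $b/(b+D_0)=1/(2-h^2)$ and the second otherwise. The terms in $\E D$ cancel between \eqref{eq:rule1} and \eqref{eq:rule2}. What remains is $b(x_0+2D_0)/(b+D_0)-o(\sqrt L)=b-o(\sqrt L)$, as required.

\emph{No rule does better.} It suffices to construct a random $R$ under which every rule has a small average value. Fix $\varepsilon>0$ and an integer $m>1/\varepsilon$ such that
\begin{equation}\label{eq:m}
\Big(1-\frac1m\Big)\Big(1-\frac1{mh^2}\Big)(1+\varepsilon)^2\ge1+\varepsilon .
\end{equation}
Put $\Delta=(1-h^2)/m$. For $j=1,\dots,m$ let
\[
v_j=j/m,\qquad s_j^2=h^2+j\Delta,\qquad \pi_j\propto\exp(-b^2j\Delta/2),\qquad\textstyle\sum_j\pi_j=1 .
\]
Assign independent types to the stocks with probabilities $\pi_j$. A stock of type $j$ has noise
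\[
z^t_i=\sqrt{1-v_j}\,W_t+\sqrt{v_j}\,\epsilon^t_i ,
\]
where all the $W_t$ and $\epsilon^t_i$ are independent standard normal variables. Given the types, this is an instance of \eqref{eq:model}.

Transform the days orthogonally, so that the data on stock $i$ become $\xi_i$ and a pure noise vector $y_i'\in\mathbb R^{N-1}$. Write $W=(W_1,W')$ in the same coordinates. Given $W$, the stocks are independent. Under type $j$ the pair $(\xi_i,y_i')$ has the density $p_j$ of
\[
\mathcal N\big(\sqrt{1-s_j^2}\,W_1,\ s_j^2\big)\otimes\mathcal N_{N-1}\big(\sqrt{1-v_j}\,W',\ v_j\mathrm{Id}\big).
\]
For a stock of type $j$ put $\psi_i=(\xi_i-\sqrt{1-s_j^2}\,W_1)/s_j^2$. Given the data, the types and $W$, the mean of $\theta_i$ is $\tau h\psi_i$. The variable $\zeta_i=s_j\psi_i$ is standard normal. We claim that, uniformly over rules,
\begin{equation}\label{eq:claim}
\sum_i\Pr\big(i\in B,\ \psi_i>(1+\varepsilon)b\big)=o(K).
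\end{equation}

For type $m$ we have $s_m=1$ and $\pi_m\le\exp\{-b^2(m-1)\Delta/2\}$. Since $m>1/\varepsilon$, this type contributes at most
\[
P\exp\Big[-\frac{b^2}2\Big\{(1-h^2)\Big(1-\frac1m\Big)+(1+\varepsilon)^2\Big\}\Big]=o(K).
\]

For type $j<m$ we compare with type $j+1$. If $0<v<v'$, there is a constant $C'$, depending on $v$, $v'$ and $m$, such that all vectors $u,d$ satisfy
\[
\frac{|u|^2}{v}-\frac{|u+d|^2}{v'}\ge\Big(1-\frac1m\Big)\Big(\frac1v-\frac1{v'}\Big)|u|^2-C'|d|^2 .
\]
Apply this to both factors of $p_j$, and drop the nonnegative quadratic term in $y_i'$. With $\psi_i$ computed for type $j$, this gives
\[
\log\frac{\pi_{j+1}p_{j+1}}{\pi_jp_j}\ge\frac\Delta2\Big\{\Big(1-\frac1m\Big)\frac{s_j^2}{s_{j+1}^2}\psi_i^2-b^2\Big\}-C''(N+|W|^2),
\]
where $C''$ depends only on $h$ and $m$. Note that $s_j^2/s_{j+1}^2\ge1-1/(mh^2)$. If $\psi_i>(1+\varepsilon)b$ and $|W|^2\le\sqrt{NL}$, then \eqref{eq:m} shows that the right side is at least $\varepsilon\Delta b^2/2-o(L)$, which tends to infinity.

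Thus, given the data and such a $W$, the probability that stock $i$ has type below $m$ and $\psi_i>(1+\varepsilon)b$ is uniformly $o(1)$. The rule is conditionally independent of the types and selects $K$ stocks, so these cases contribute $o(K)$. The event $|W|^2>\sqrt{NL}$ has probability at most $\sqrt{N/L}$ and also contributes $o(K)$. This proves \eqref{eq:claim}.

When $\psi_i$ is positive it is at most $\zeta_i/h$. By \eqref{eq:claim}, \eqref{eq:level} and \eqref{eq:Ismall}, the average value of any rule is
\[
\tau h\,\E\sum_{i\in B}\psi_i\le\tau hK(1+\varepsilon)b+o(K\sqrt L).
\]
Some assignment of types gives a value no larger than this average. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
Under Assumption (A) with $P/K\to\infty$, fix a target efficiency strictly between $(2-h^2)^{-1/2}$ and $1$. By Theorems \ref{thm:mart} and \ref{thm:minimax}(b), the least $N$ that guarantees it lies between two positive multiples of $\log(P/K)$.
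\end{remark}

We turn to a general prior $G$. Define $c$ by $\Pr(Z_1>c)=\kappa$. For a nonnegative nondecreasing reward function $f$, put
\[
\Vopt(f)=P\,\E[f(\theta_1)\one\{Z_1>c\}].
\]
By the monotone likelihood ratio property, $\E[f(\theta_1)\mid Z_1]$ is nondecreasing in $Z_1$. Hence, under independence, $\Vopt(f)$ is the largest expected reward of any selection with expected size at most $K$. For $f=\one\{\theta>0\}$ the reward is the number of selected stocks that belong to the oracle set of \citep{DasSen}.

\begin{thm}\label{thm:general}
For each $\delta\in(0,1/2]$ there is a constant $C_\delta$ with the following property. Suppose that $s\ge1$, $N\ge C_\delta\log^5P$ and $C_\delta s^2\log^5P\le K\le P/2$. Then hedged ranking satisfies
\[
\E\sum_{i\in B}f(\theta_i)\ge(1-C\delta)\Vopt(f)
\]
for every correlation matrix $R$, every prior satisfying \eqref{eq:subg}, and every nonnegative nondecreasing $G$-integrable $f$.
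\end{thm}

\begin{proof}
Taking $C_\delta$ large ensures that $P$ is large in terms of $\delta$ and that $m\le\delta^3K$. Condition on the batches, and suppose that the conclusions of Result \ref{res:hedge} in the Appendix hold. This has probability at least $1-1/P$, and the batches are independent of $(\theta,z)$. We then have
\[
\tilde Z_j=\theta_j-\gamma_j^T\theta+\tilde z_j ,
\]
where $\tilde z$ is centred Gaussian and independent of $\theta$. Its variances are within $\varepsilon$ of one, and the covariances between distinct non-neighbours are at most $2\varepsilon$ in absolute value.

Put $\kappa'=(1-\delta)\kappa$. Define $c'$ by $\Pr(Z_1>c')=\kappa'$, and let $\pi(x)=\Phi(x-c')$. We claim that every free stock $i$ satisfies
\begin{equation}\label{eq:power}
\Pr(i\in B\mid\theta_i=x)\ge(1-C\delta)\pi(x)\qquad\text{whenever }\pi(x)\ge P^{-2}.
\end{equation}
Condition on $\theta_i=x$. By \eqref{eq:subg} and $|\gamma_j|^2\le1/M$, with probability $1-O(P^{-10})$,
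\begin{equation}\label{eq:contam}
\Big|\sum_{l\ne i}\gamma_{jl}\theta_l\Big|\le5\varepsilon\qquad\text{for all }j .
\end{equation}

Suppose first that $x>s\log P$. With probability $1-O(1/P)$, all $\tilde z_l$ and all $\theta_l$ with $l\ne i$ are $O(s\sqrt{\log P})$. Since $|\gamma_{ji}|\le1/4$, stock $i$ then has the largest score. This gives \eqref{eq:power}.

Now suppose that $x\le s\log P$. The number $c'$ is at least the median of $Z_1$, which is at least $-2s$. Thus $\pi(x)\ge P^{-2}$ implies $|x|\le s\log P$. On the event \eqref{eq:contam}, we have $|\gamma_j^T\theta|\le\Delta:=6\varepsilon\sqrt{\log P}$ for all $j$. Define
\[
E_i=\{x+\tilde z_i>c'+\Delta\},\qquad E_j=\{\theta_j+\tilde z_j>c'-\Delta\}\quad(j\ne i).
\]

Consider a Gaussian vector of dimension at most three, with means at most $\Delta$ in absolute value and covariance entrywise within $2\varepsilon$ of the identity. On the centred cube of half-width $5\sqrt{\log P}$, its density divided by the standard normal density is $\exp\{O(\varepsilon\log P)\}$. Both laws give mass $O(P^{-10})$ to the complement of the cube. Integrate over the other alphas and use $\pi(x)\kappa'^2\ge P^{-4}$. For distinct $i,j,l$, no two of which are neighbours, we obtain
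\[
\Pr(E_i)=(1+O(\delta^3))\pi(x),\qquad
\Pr(E_j\cap E_l\mid E_i)=(1+O(\delta^3))\kappa'^2 .
\]
Likewise $\Pr(E_j\mid E_i)=(1+O(\delta^3))\kappa'$ for every non-neighbour $j\ne i$.

Let $Y$ count the events $E_j$ that occur among the free non-neighbours $j\ne i$. Let $Y_0\le(1-\delta)K$ be $\kappa'$ times the number of these stocks. Each of them has fewer than $m$ free neighbours, so
\[
\E[(Y-Y_0)^2\mid E_i]\le C\delta^3K^2+CmK\le C\delta^3K^2 .
\]
Chebyshev's inequality gives $\Pr(Y>K-m\mid E_i)\le C\delta$. If $E_i$, \eqref{eq:contam} and $Y\le K-m$ all hold, then $\tilde Z_i>c'$ and at most $K-1$ other free stocks have a score above $c'$. So $i$ is selected, and \eqref{eq:power} follows.

Both $f$ and $\pi$ are nondecreasing, so $\int f\pi\,dG\ge\kappa'\int f\,dG$. The set $\{\pi<P^{-2}\}$ therefore carries at most the fraction $1/P$ of $\int f\pi\,dG$. Moreover, $\E[f(\theta_1)\mid Z_1>u]$ is nondecreasing in $u$, which gives $P\int f\pi\,dG\ge(1-\delta)\Vopt(f)$. Integrating \eqref{eq:power} against $f\,dG$ and summing over the free stocks, of which there are at least $(1-\delta)P$, completes the proof.
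\end{proof}

\section{Discussion}\label{sec:disc}

Replacing the oracle's threshold by a sort is harmless for a large portfolio under independence, but it can be costly under correlation. With normal alphas and a sparse portfolio, the sort guarantees only the fraction $h$ of the oracle's expected alpha. The whole loss can be recovered asymptotically once $N$ is much larger than $\log(P/K)$, with no assumption on the correlation matrix and no estimate of it. For much shorter samples a loss is unavoidable, and the best guarantee is $(2-h^2)^{-1/2}$. The daily returns thus have a use beyond the fitted intercepts, even though the intercepts are sufficient when $R$ is known.

The scope of these results is limited in several ways. We test the intercept only and take the residual variances as known. The criterion is an expected reward. It does not control the variance of the selected portfolio, or the probability of capturing the entire oracle set. The benchmark is the oracle for independent residuals, which is the right one for a minimax statement, but a manager who knows a favourable $R$ can exceed it. The constants have not been optimized, and Theorem \ref{thm:mart} gives no numerical guarantee for a single month of data.

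Two questions remain open. We have not found the minimax efficiency when $N/\log(P/K)$ has a positive finite limit. We also do not know the smallest power of $\log P$ for which Theorem \ref{thm:general} holds.

\appendix
\section{Appendix}

We show that the hedging procedure of Section \ref{sec:hedge} stops. The argument is an energy decrement of the kind used in the weak regularity lemma \citep{FK}.

\begin{result}\label{res:hedge}
Under the conditions of Theorem \ref{thm:general}, with probability at least $1-1/P$ the procedure stops before the batches run out, and at that time
\[
|\gamma_i|^2\le1/M,\qquad\Gamma_{ii}\le1,\qquad|\hat\Gamma_{ij}-\Gamma_{ij}|\le\varepsilon\qquad\text{for all }i,j .
\]
At least $(1-\delta)P$ stocks are then free, and every stock has fewer than $m$ free neighbours.
\end{result}

\begin{proof}
Let $\hat R$ be the second moment matrix of a batch. If $C_0$ is large, Bernstein's inequality shows that for fixed $a,a'\in\mathbb R^P$, with probability at least $1-P^{-10}$,
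\begin{equation}\label{eq:bern}
|a^T(\hat R-R)a'|\le\frac{\varepsilon}{1000}\,|R^{1/2}a|\,|R^{1/2}a'| .
\end{equation}
For large $C_\delta$ there are enough batches for $\lfloor12/(\delta\varepsilon^2)\rfloor+1$ rounds, and these rounds use at most $P$ batches. Each batch is applied to at most $P^2$ pairs $a,a'$, all determined by earlier batches. So with probability at least $1-1/P$, inequality \eqref{eq:bern} holds every time it is used. We work on this event.

Let $Q_j=|u_j|^2=\Gamma_{jj}+M|\gamma_j|^2$, which initially equals one. We show that in a completed round no $Q_j$ increases, and that $\sum_jQ_j$ falls by at least $\delta P\varepsilon^2/12$.

Suppose that all $Q_j\le1$ at the start of the round. Take a group $S$ with centre $i$, and write $\varsigma_j=\operatorname{sign}(\hat\Gamma_{ij})$. By \eqref{eq:bern}, $\varsigma_j\Gamma_{ij}\ge3\varepsilon/4$ for $j\in S$. Since $\Gamma_{ii}\le1$,
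\[
|\tilde d|\ge|R^{1/2}d|\ge d^TR(\bm e_i-\gamma_i)\ge3\varepsilon/4 .
\]
The vector $\bar u=m^{-1}\sum_{j\in S}\varsigma_ju_j$ satisfies $|\bar u-\tilde d|=\sqrt{M/m}\le\varepsilon/4$. Put $p_j=\langle u_j,\tilde d\rangle/|\tilde d|$. Then
\[
\frac1m\sum_{j\in S}\varsigma_jp_j\ge|\tilde d|-\frac\varepsilon4\ge\frac\varepsilon2,\qquad\text{and so}\qquad\sum_{j\in S}p_j^2\ge\frac{m\varepsilon^2}4 .
\]

By \eqref{eq:bern} and $|p_j|\le1$, both $\hat a_j/\sqrt{\hat v}$ and $\hat a_j|\tilde d|/\hat v$ are within $\varepsilon/400$ of $p_j$. An update replaces $u_j$ by $u_j-(\hat a_j/\hat v)\tilde d$. It occurs only if $|p_j|\ge0.24\varepsilon$, and it then lowers $Q_j$ by at least $p_j^2-(\varepsilon/400)^2\ge p_j^2/2$. A stock of $S$ that is not updated has $|p_j|\le0.26\varepsilon$. The total decrease over $S$ is therefore at least
\[
\tfrac12m\varepsilon^2\big(\tfrac14-0.26^2\big)\ge m\varepsilon^2/12 .
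\]

In a completed round the groups are disjoint and cover more than $\delta P$ stocks. This gives the asserted decrease. Since $\sum_jQ_j$ starts at $P$ and is nonnegative, at most $12/(\delta\varepsilon^2)$ rounds are completed. The three displayed bounds in the statement follow from $Q_j\le1$ and \eqref{eq:bern}. The last assertion follows from the stopping rule and the construction of the groups.
\end{proof}

\end{document}
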